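\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\len}{len}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}

\title{Bandit Access to MTS Heuristics Gets Cheaper\\ When Movement Gets Expensive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm for a Metrical Task System (MTS) is given $\ell$ heuristics, but may ask for the state of only one of them in each step. Co\c{s}a and Eli\'a\v{s} showed that its regret against the best heuristic is of order $(\ell D)^{1/3}\OPT^{2/3}$, where $D$ is the diameter. Their lower bound uses tasks that cost as much as crossing the whole space. We ask what happens when single tasks are cheap compared to movement. For $\alpha$-Lipschitz tasks bounded by $G$, we prove that the leading term of the optimal regret is $(\ell\alpha G)^{1/3}\OPT^{2/3}$, up to logarithmic factors. In particular, making movement $\beta$ times more expensive \emph{divides} the leading coefficient by $\beta^{1/3}$, whereas the earlier bound, like the regret of bandits with switching costs, is multiplied by $\beta^{1/3}$. Our algorithm estimates movement from non-consecutive queries, and pays for the variance of these estimates by sleeping through wasteful moves.
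\end{abstract}

\section{Introduction}

In a \emph{Metrical Task System (MTS)} \citep{BLS92}, an algorithm moves in a metric space $(M,d)$ of states. In step $t$ it is shown a task $c_t\colon M\to[0,\infty]$, picks a state $z_t$, and pays the movement cost $d(z_{t-1},z_t)$ plus the service cost $c_t(z_t)$. Caching, $k$-server and power management all have this form. Since worst-case guarantees for MTS are weak, one often prepares several heuristics, possibly learned ones, and tries to match whichever turns out best on the input at hand.

\paragraph{Combining heuristics.}
Let $\OPT$ be the cost of the best of $\ell$ heuristics and let $D$ be the diameter of $M$. The \emph{regret} of an algorithm is $\E[\ALG]-\OPT$. With full feedback, that is, if all heuristics are visible at all times, the method of \citet{BB00} gives regret $\tilde O(\sqrt{D\OPT}+D)$.

\paragraph{Bandit-feedback setting.}
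\citet{CE25} allow one query per step, and a heuristic reports its state only after $m-1$ consecutive queries; for $m=2$ there is no delay. For large $\OPT$, they achieve regret
\begin{equation}\label{eq:old}
O\big((\ell m^2D\ln\ell)^{1/3}\OPT^{2/3}\big),
\end{equation}
and they prove a lower bound of $\tilde\Omega((\ell D)^{1/3}\OPT^{2/3})$ for $m=2$. The factor $D^{1/3}$ is what one expects from bandits with switching cost $\beta$, where the regret over $T$ rounds grows like $\beta^{1/3}T^{2/3}$ \citep{ADT12,DDKP14}.

\paragraph{The size of a task.}
The dependence on $D$ in this lower bound is obtained by scaling an instance, which enlarges the tasks together with the distances. In many systems the two scales are far apart. Powering up a server or migrating a file costs as much as many steps of operation \citep{LWAT13}. With full feedback one may split a task into many small ones, so task size is rarely treated as a parameter. With bandit access, splitting would also multiply the number of queries. We therefore ask:
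\begin{quote}
\emph{If the tasks keep their size while movement becomes expensive, what happens to the price of bandit access?}
\end{quote}

\subsection{Our Results}

Call an input \emph{$(\alpha,G)$-mild} if every task satisfies
\[
0\le c_t(s)\le G\quad\text{and}\quad |c_t(s)-c_t(s')|\le\alpha\, d(s,s')\qquad\text{for all }s,s'\in M.
\]
We assume throughout that $\ell,m\ge2$, $0<\alpha\le2$ and $0<G\le\alpha D$. Every MTS reduces to a $(2,2D)$-mild one (Section~\ref{sec:prelim}). Our main result replaces $D$ in \eqref{eq:old} by $\alpha G$.

\begin{theorem}\label{thm:UB}
There is an algorithm with $m$-delayed bandit access to $\ell$ heuristics which, on every $(\alpha,G)$-mild input of diameter at most $D$, satisfies
\[
\E[\ALG]\le\OPT+\,\tilde O\Big((\ell m^2\alpha G)^{1/3}\OPT^{2/3}+\sqrt{(1+\ell m\alpha)D\OPT}+\ell m^2D^2/G\Big).
\]
Here $\tilde O$ hides only factors polylogarithmic in $\ell$ and $2+D/G$. The algorithm knows neither $\OPT$ nor the length of the input.
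\end{theorem}

The metric space and the heuristics are arbitrary. In particular, a heuristic may jump across the whole space in any step. For $\alpha=2$ and $G=2D$, the precise statement (Theorem~\ref{thm:precise}) recovers \eqref{eq:old}. For caching and $k$-server, it replaces a factor $k^{1/3}$ in the leading term by $\log^{2/3}k$.

The leading term is optimal up to logarithms when $\alpha(m-1)\le2$. This covers every $\alpha$ when $m=2$, and it includes the dependence on $m$. For longer delays, we do not claim that the dependence on $m$ is optimal.

\begin{theorem}\label{thm:LB}
There is a constant $c$ with the following property. Let $\alpha(m-1)\le2$ and $V\ge c\,\ell G/(m\alpha^2)$. For every algorithm with $m$-delayed bandit access, there are an $(\alpha,G)$-mild input of diameter at most $G/\alpha$ and $\ell$ heuristics such that $\OPT\le V$ and
\[
\E[\ALG]\ge\OPT+\,\Omega\big((\ell m^2\alpha G)^{1/3}\,V^{2/3}/\log(V/G)\big).
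\]
\end{theorem}

Together, these results answer our question.

\begin{corollary}\label{cor:beta}
Consider spaces of diameter at most $1$ with $1$-Lipschitz tasks valued in $[0,1]$, where moving costs $\beta\ge m$ times the distance. For $V\ge c\,\ell\beta^3$, the minimax regret over inputs with $\OPT\le V$ is
\[
\tilde\Theta\Big((\ell m^2/\beta)^{1/3}\,V^{2/3}+\sqrt{\beta V}\Big).
\]
\end{corollary}

The exponent of $\beta$ in the leading term is thus $-1/3$, while \eqref{eq:old} gives $+1/3$. The second term is necessary even with full feedback. So for fixed $\ell,m$ and $c\,\ell\beta^3\le V\le\beta^5$, one query per step is as good as seeing every heuristic, up to logarithms. The improvement requires \emph{improper} steps, in which the algorithm is not at the state of the queried heuristic. Without them, the factor $\beta^{1/3}$ is unavoidable (Proposition~\ref{prop:proper}).

\subsection{Related Work}

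The closest work is \citet{CE25}, whose model we use. From them we take the alternation between exploration and exploitation, and the star-shaped space in our lower bound. \citet{ACEPS23} had earlier studied a bandit model in which the queried heuristic also reports its cost. Both papers stay near the last known state of the exploited heuristic while exploring, and both state their bounds in terms of $D$.

For bandits with unit switching costs, \citet{ADT12} and \citet{DDKP14} established the rate $\tilde\Theta(\ell^{1/3}T^{2/3})$, and \citet{Gan26} determined its logarithmic factor. Gan's algorithm compares arms at dyadic scales and takes random detours that cancel part of the second moment of its estimator. Our naps have a similar purpose. They work through the triangle inequality, and their gain is polynomial in $\beta$.

\citet{SBCA14} study paid observations, and \citet{CZJ23} study extra observations in the presence of switching costs. In these works an observation is a loss in $[0,1]$. In Corollary~\ref{cor:beta}, a query returns only a state, and one step of a heuristic can cost $\beta$.

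Our algorithm uses exponential weights \citep{FS97} with the Shrinking Dartboard rounding of \citet{GVW10}. Splitting the length of a curve into dyadic triangle excesses is classical in the analyst's traveling salesman problem \citep{Jones90,Schul07}. Sampling the terms of a telescoping sum separately is the idea behind multilevel Monte Carlo \citep{Giles08}.

\section{Notation and Preliminaries}\label{sec:prelim}

\paragraph{$m$-delayed bandit access.}
Heuristic $H_i$ is in state $s^i_t$ at time $t$ and pays $d(s^i_{t-1},s^i_t)+c_t(s^i_t)$. The heuristics and the algorithm share the initial state. The tasks and the states of the heuristics are fixed in advance. Put $\mu=m-1$. In each step, the algorithm sees $c_t$, queries one heuristic, and then chooses $z_t$. A query to $H_i$ returns $s_t^i$ if $H_i$ was queried in all of the steps $t-\mu+1,\dots,t$, and nothing otherwise. The algorithm knows $\ell,m,D,\alpha$ and $G$.

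\paragraph{General tasks.}
Given arbitrary tasks, let $\tilde c_t(s)=\min_{s'}\big(c_t(s')+2d(s,s')\big)$. As in \citet{CE25}, we assume that such minima are attained. Then $\tilde c_t\le c_t$, and $\tilde c_t$ is $2$-Lipschitz. A solution for $\tilde c$ becomes a solution for $c$ of no larger cost if each task is served at the minimizer $s'$. Subtracting its minimum from each task preserves the regret and can only lower $\OPT$. The resulting input is $(2,2D)$-mild.

For $k$-server on a space of diameter $1$, which includes caching, moving one server suffices to serve a request. The resulting input is then $(2,2)$-mild, although $D$ can be $k$.

\paragraph{A concave cost.}
For a parameter $\lambda>0$, define the increasing function $\psi(x)=(1-e^{-\lambda x})/\lambda$. Since $1-e^{-u}\ge u/(1+u)$, we have
\begin{equation}\label{eq:psi}
x\le(1+\lambda x)\,\psi(x)\qquad\text{for }x\ge0.
\end{equation}

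\section{Algorithm for Mild Tasks}

\subsection{Basic Approach and Comparison to Previous Works}

We first give some intuition in the setting of Corollary~\ref{cor:beta}, with constant $\ell$ and $m$. If the algorithm stands still while exploring, then following a move of length $\delta$ one step late costs only $\delta/\beta$. Exploring at rate $\epsilon$ thus costs about $\epsilon\OPT/\beta$.

The obstacle is the estimator. \citet{CE25} measure movement by consecutive queries. If a heuristic pays most of its cost in jumps of length $\beta$, this estimate has standard deviation about $\sqrt{\beta\OPT/\epsilon}$. Balancing the two terms gives only $\OPT^{2/3}$. Queries that are $\beta$ steps apart catch jumps much more often, but they miss short excursions and hence give a biased estimate. We combine two ideas.

\begin{itemize}
\item We split the cost of a heuristic into nonnegative \emph{pieces} at dyadic time scales, each measurable with a few queries. A piece is large only if the heuristic makes a large detour in a short time.
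\item For a piece of size $x$, exponential weights charge $x$ to the benchmark but only $\psi(x)$ to the learner. The difference is normally bounded by a variance term. Instead, our algorithm takes random \emph{naps}, which skip detours often enough that it really pays at most $\psi(x)$ for them in expectation.
\end{itemize}

\subsection{Description}

Let $J$ be the least nonnegative integer with $2^J\mu G\ge D$. Put
\[
N=2^J,\qquad K=J+2,\qquad \Lambda=D+\mu G,
\]
so that $D\le N\mu G\le 2D+\mu G$.

The algorithm works in consecutive \emph{runs} with fresh randomness. A run has a budget $\omega$, a rate $\lambda\le1/\Lambda$ and an integer $L\ge N+90\ell$. We write $\eta=\lambda/(8KL)$ and count time from the start of the run. \emph{Slot} $n\ge1$ consists of the steps $(n-1)\mu+1,\dots,n\mu$. \emph{Epoch} $k\ge0$ consists of the slots $kL+1,\dots,(k+1)L$.

\paragraph{Pieces.}
Fix a heuristic and omit its index. Let $y_n=s_{n\mu}$, and let $\len_n$ be the distance it travels during slot $n$. For $n>N$, define
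\begin{align*}
\phi_{n,0}&=\len_n-d(y_{n-1},y_n),\\
\phi_{n,j}&=2^{-j}\big(d(y_{n-2^j},y_{n-2^{j-1}})+d(y_{n-2^{j-1}},y_n)-d(y_{n-2^j},y_n)\big)\qquad(1\le j\le J),\\
\phi_{n,J+1}&=d(y_{n-N},y_n)/N+\textstyle\sum_{t\in\text{slot }n}c_t(s_t).
\end{align*}
All pieces are nonnegative. Moreover, $\phi_{n,j}\le D$ for $1\le j\le J$, and $\phi_{n,J+1}\le2\mu G$. We learn $\phi_{n,j}$ by querying the heuristic throughout the slots in $S_{n,j}$, where
\[
S_{n,0}=\{n-1,n\},\qquad S_{n,j}=\{n-2^j,n-2^{j-1},n\},\qquad S_{n,J+1}=\{n-N,n-1,n\}.
\]

\paragraph{Exploration.}
The following choices do not depend on the input and are made in advance. Draw fair bits $\chi_0,\chi_1,\dots$, and call epoch $k\ge1$ \emph{active} if $(\chi_{k-1},\chi_k)=(0,1)$. Two consecutive epochs are never both active.

For each epoch $k\ge1$ and each heuristic, draw an independent uniform \emph{proposal} $(n,j)$, with $n$ in epoch $k$ and $0\le j\le J+1$. Its set $S_{n,j}$ contains any fixed slot with probability at most $3/L$. A proposal is \emph{isolated} if its slots are at distance at least $3$ from those of all other proposals of that epoch. Given $(n,j)$, this happens with a known probability $p_{n,j}\ge1-45\ell/L\ge1/2$.

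An isolated proposal of an active epoch becomes a \emph{probe} with probability $1/(2p_{n,j})$. A probe reserves the slots $S_{n,j}$ for querying its heuristic. Thus every piece of every heuristic in the epoch is measured with probability exactly
\begin{equation}\label{eq:q}
\frac14\cdot\frac1{KL}\cdot\frac12=\frac\eta\lambda .
\end{equation}

\paragraph{Learning dynamics.}
Let $h_k(i)=\lambda\phi_{n,j}(i)$ if epoch $k$ has a probe $(n,j)$ of $H_i$, and let $h_k(i)=0$ otherwise. Put $g_k(i)=1-e^{-h_k(i)}$. Starting from $w_1=(1,\dots,1)$, define
\[
w_{k+1}(i)=w_k(i)e^{-h_k(i)},\qquad x_k=w_k/\|w_k\|_1,\qquad \Gamma_k=\sum_{r=1}^k g_r^\top x_r,
\]
with $x_0=x_1$ and $\Gamma_{-1}=\Gamma_0=0$.

In epoch $k\ge1$, all unreserved slots are used to query the \emph{exploited} heuristic $H_{a_k}$. We draw $a_1=a_2$ uniformly. For $k\ge3$, we keep $a_k=a_{k-1}$ with probability $1-g_{k-2}(a_{k-1})$, and otherwise draw $a_k$ from $x_{k-1}$.

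The run contains epoch $k\ge1$ if and only if $\Gamma_{k-2}<\eta\omega+\ln\ell$. We denote its last epoch by $\kappa$.

\paragraph{Producing the MTS solution.}
A \emph{stint} is a maximal interval of epochs in $\{1,\dots,\kappa\}$ with the same $a_k$. Its \emph{core} is what remains after removing its first and last epoch. At the start of epoch $k$, the algorithm knows $a_{k+1}$ and $\Gamma_{k-1}$, so it knows whether epoch $k$ is in a core. Slot $n$ is \emph{dark} if slot $n$ or $n-1$ is reserved. In every other slot of a core, the algorithm sees all states of the exploited heuristic.

The algorithm stays where it is outside cores, in dark slots, and while asleep. In each remaining step $t$, say in epoch $k$, it makes the following \emph{attempt}.
\begin{enumerate}
\item Let $\delta_t=d(z_{t-1},s^{a_k}_t)$, and draw an independent exponential variable $\xi_t$ of mean $1$.
\item Set $\tau_t=\min\{N,\lfloor2\lambda\delta_t/\xi_t\rfloor\}$.
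\item If $\tau_t=0$, move to $s^{a_k}_t$. Otherwise take a nap: sleep during the steps $t,\dots,t+\tau_t\mu-1$.
\end{enumerate}

\paragraph{Choice of hyperparameters.}
Define
\begin{gather*}
A=\ell\mu^2\alpha GK^2\ln\ell,\qquad B=(1+\ell\mu\alpha)DK^2\ln\ell,\qquad C=(N+\ell)\Lambda K\ln\ell,\\
R(\omega)=A^{1/3}\omega^{2/3}+\sqrt{B\omega}.
\end{gather*}
Let $\omega_0$ solve $R(\omega_0)=2(A+B)+C$. Run $r=0,1,\dots$ has budget $\omega=\omega_r=2^r\omega_0$ and uses
\begin{equation}\label{eq:param}
\gamma=\frac{R(\omega)}\omega,\qquad \lambda=\min\Big\{\frac1\Lambda,\frac{\gamma}{K\mu G}\Big\},\qquad L=N+90\ell+\Big\lceil\frac{\alpha\mu\ell}\gamma\Big\rceil .
\end{equation}

\subsection{Analysis}

We extend the input forever by zero tasks, during which the heuristics do not move. This preserves $\OPT$ and cannot lower the cost of the algorithm. The last run and its last stint may then be infinite, and the bounds for them follow by taking limits over finite prefixes.

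Until Theorem~\ref{thm:precise}, we study one run and condition on everything before it. Let $H_{i^*}$ be the best heuristic on the whole input, and let $F$ be its cost during this run.

\begin{observation}\label{obs:dark}
At most $6$ consecutive slots are dark.
\end{observation}
\begin{proof}
Slots of different probes are at distance at least $3$; in particular, reservations never collide. For probes of the same epoch, this holds by isolation. Otherwise, their epochs differ by at least $2$, and a probe reaches back only $N\le L-2$ slots. Hence consecutive dark slots are due to a single probe, which makes at most $6$ slots dark.
\end{proof}

\begin{lemma}\label{lem:pieces}
For every heuristic and every $v>N$, the sum $\sum_{n=N+1}^v\sum_{j=0}^{J+1}\phi_{n,j}$ is at most its cost in slots $1,\dots,v$.
\end{lemma}
\begin{proof}
For this proof only, put $y_n=y_0$ for $n<0$ and $y_n=y_v$ for $n>v$. Let $W_j=2^{-j}\sum_{n\in\mathbb Z}d(y_{n-2^j},y_n)$. For $1\le j\le J$, the expression defining $\phi_{n,j}$ is nonnegative and sums to $W_{j-1}-W_j$ over $n\in\mathbb Z$. The pieces with $j=0$ sum to at most $\sum_{n=1}^v\len_n-W_0$. Those with $j=J+1$ sum to at most $W_J$ plus the service cost. Adding these bounds proves the claim.
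\end{proof}

The learning dynamics control the concave cost of the exploited heuristics. Define
\[
\Phi_k(i)=\sum_{n\in\text{epoch }k}\ \sum_{j=0}^{J+1}\psi(\phi_{n,j}(i)),\qquad \Psi=\E\sum_{k=1}^\kappa\Phi_k(a_k),
\]
and let $Q$ be the expected number of stints.

\begin{lemma}\label{lem:hedge}
We have
\[
\Psi\le\E F+\frac{\ln\ell}\eta,\qquad \Psi\le\omega+\frac{2+\ln\ell}{\eta},\qquad Q\le1+\eta\Psi .
\]
Moreover, the run ends with probability at most $\OPT/\omega$.
\end{lemma}
\begin{proof}
Conditioned on all exploration choices, $a_k$ has distribution $x_{k-1}$. This follows by induction from the identity
\[
x_{k-2}(i)\big(1-g_{k-2}(i)\big)+(g_{k-2}^\top x_{k-2})\,x_{k-1}(i)=x_{k-1}(i).
\]
Under the same conditioning, $a_k\ne a_{k-1}$ has probability at most $g_{k-2}^\top x_{k-2}$. Hence $Q\le1+\E\Gamma_\kappa$.

The event $k\le\kappa$ and the vector $x_{k-1}$ are determined by the exploration choices with index at most $k-2$. The vector $h_k$ depends only on $\chi_{k-1}$ and the choices with index $k$, so it is independent of them. By \eqref{eq:q}, $\E g_k=\eta\Phi_k$. If $g_k\neq0$, then epoch $k-1$ is not active, and so $x_k=x_{k-1}$. Therefore
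\[
\E[\ind{k\le\kappa}\,g_k^\top x_k]=\E[\ind{k\le\kappa}\,g_k^\top x_{k-1}]=\eta\,\E[\ind{k\le\kappa}\,\Phi_k(a_k)].
\]
Summing over $k$ gives $\E\Gamma_\kappa=\eta\Psi$. This proves the bound on $Q$. It also proves the second bound on $\Psi$, because $\Gamma_\kappa\le\eta\omega+\ln\ell+2$ by the stopping rule.

Next, $\|w_{k+1}\|_1=(1-g_k^\top x_k)\|w_k\|_1$, so $w_{k+1}(i^*)\le\ell e^{-\Gamma_k}$. Taking logarithms, we get
\[
\Gamma_\kappa\le\ln\ell+\sum_{k=1}^\kappa h_k(i^*).
\]
By the same independence, \eqref{eq:q} and Lemma~\ref{lem:pieces}, the last sum has expectation at most $\eta\,\E F$. This gives the first bound. If the run ends, this sum is at least $\eta\omega$, and Markov's inequality gives the final claim.
\end{proof}

The next two lemmas show that the algorithm pays only the concave cost for detours. Fix an offset $o\in\{0,\dots,N-1\}$. For $0\le j\le J$ and $n\equiv o\pmod{2^j}$, the steps of the slots $n-2^j+1,\dots,n$ form a \emph{block} $I$ of level $j$. Any two blocks are nested or disjoint.

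For a fixed heuristic, the \emph{chord} of $I$ is the direct move from $y_{n-2^j}$ to $y_n$, and we put $e_I=2^j\phi_{n,j}$. To \emph{refine} $I$ means to replace its chord by the chords of its two halves, or by the heuristic's full path if $j=0$. Refining $I$ adds exactly $e_I$ to the length. Let $v_I$ be the distance the algorithm travels during $I$.

\begin{lemma}\label{lem:shortcut}
Let $U$ be a union of consecutive blocks of level $J$, and suppose that $z_t\in\{z_{t-1},s_t\}$ for all $t\in U$. Let $h$ be the total length of the chords of these blocks. Then the algorithm's movement during $U$ is at most
\[
D+h+\sum_{\text{blocks }I\subseteq U}\min\{e_I,2v_I\}.
\]
\end{lemma}
\begin{proof}
For $P\subseteq U$, consider the walk that starts at the algorithm's position before $U$, visits $s_t$ for $t\in P$ in order, and ends at the heuristic's last state in $U$. Its length $W(P)$ is monotone in $P$ by the triangle inequality. Let $P$ be the set of steps in which the algorithm moves. Its movement is at most $W(P)$.

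Let $\mathcal C$ be the family of inclusion-maximal blocks $I\subseteq U$ with $2v_I<e_I$. These blocks are disjoint. Obtain $P'$ from $P$ by deleting their steps. Now put these steps back, one block at a time from the earliest to the latest. When $I$ is put back, the walk gains the algorithm's path during $I$, attached at the point where this path starts. Following the path and retracing it costs $2v_I$. Hence
\[
W(P)\le W(P')+\sum_{I\in\mathcal C}2v_I .
\]

Let $P''\supseteq P'$ consist of all steps of $U$ outside the blocks of $\mathcal C$, together with the last step of each block of $\mathcal C$. Up to an additive $D$, we may start the walk for $P''$ at the heuristic's state before $U$. It is then the heuristic's own path, with each block of $\mathcal C$ replaced by its chord. The same walk arises from the chords of level $J$ by refining, from the top down, every block not contained in a member of $\mathcal C$. Its length is $h$ plus the sum of $e_I$ over the refined blocks, and each of them has $e_I\le2v_I$. Since $W(P')\le W(P'')$, the lemma follows.
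\end{proof}

Let $\mathcal G$ be generated by all exploration choices and all $a_k$. It determines the stints and the dark slots, and it is independent of the variables $\xi_t$.

\begin{lemma}\label{lem:nap}
For every block $I$ of level $j$ and every $\mathcal G$-measurable $u\ge0$,
\[
\E[\min\{u,2v_I\}\mid\mathcal G]\le2^j\psi(u/2^j).
\]
Moreover, $\E\sum_t\tau_t$ is at most $2e^2\lambda K$ times the algorithm's expected movement.
\end{lemma}
\begin{proof}
Condition on $\mathcal G$ and put $\nu=2\lambda/2^j$. Given the past, an attempt has $\tau_t<2^j$ with probability $e^{-\nu\delta_t}$. So the product of the factors $e^{\nu\delta_t}\ind{\tau_t<2^j}$, over the attempts made so far in $I$, is a nonnegative martingale starting at $1$.

A nap with $\tau_t\ge2^j$ that begins in $I$ lasts at least until the end of $I$. Hence, at the algorithm's last move in $I$, the martingale is at least $e^{\nu v_I}$. The maximal inequality gives $\Pr(2v_I>x)\le e^{-\lambda x/2^j}$ for $x\ge0$. Integrating over $x\in[0,u]$ proves the first claim.

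For the second claim, consider one attempt, given the past. The expectation of $\tau_t$ is
\[
\sum_{r=1}^N\big(1-e^{-2\lambda\delta_t/r}\big)\le2\lambda\delta_t(1+\ln N)\le2\lambda K\delta_t .
\]
The expected distance moved is $\delta_te^{-2\lambda\delta_t}\ge e^{-2}\delta_t$, since $\lambda D\le1$.
\end{proof}

\begin{lemma}\label{lem:run}
The expected cost of the run is at most $\Psi+O(\gamma)\,(\Psi+1/\eta)$.
\end{lemma}
\begin{proof}
Write $X=\Psi+1/\eta$, so that $Q\le\eta X$ by Lemma~\ref{lem:hedge}. Since $\eta L\le\lambda$ and $D\le L\mu G$, the choice \eqref{eq:param} gives
\begin{equation}\label{eq:Q}
DQ\le L\mu GQ\le\lambda\mu GX\le\min\{1,\gamma\}X,\qquad LDQ\le X .
\end{equation}

\emph{Movement.}
Condition on $\mathcal G$ and consider a stint. All pieces below refer to its heuristic. For each offset, let $U$ be the union of the blocks of level $J$ that meet the core. As $N\le L$, the set $U$ lies inside the stint. Apply Lemmas~\ref{lem:shortcut} and~\ref{lem:nap}, and average over the $N$ offsets. A block of level $j$ ends at a given slot for a $2^{-j}$ fraction of the offsets. So the expected movement in the stint is at most
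\[
D+\sum_{n\in\text{stint}}\Big(\frac{d(y_{n-N},y_n)}N+\sum_{j=0}^J\psi(\phi_{n,j})\Big).
\]
Adding the heuristic's service cost turns the first term in the parentheses into $\phi_{n,J+1}$. By \eqref{eq:psi}, this is at most $(1+2\lambda\mu G)\psi(\phi_{n,J+1})$. Thus the algorithm's movement plus the service cost of the exploited heuristics in the cores has expectation at most
\begin{equation}\label{eq:main}
(1+2\lambda\mu G)\Psi+DQ\le\Psi+3\min\{1,\gamma\}X.
\end{equation}
In particular, the expected movement is at most $4X$. It remains to bound the algorithm's service cost beyond what is counted in \eqref{eq:main}.

\emph{Boundaries.}
Epoch $0$, the first and last epoch of each stint, and the first $6$ slots of each core cost $O(L\mu GQ)=O(\gamma X)$ in expectation.

\emph{Naps.}
For any other step $t$, let $t'\le t$ be the latest step in a slot that is not dark. By Observation~\ref{obs:dark}, $t'$ lies in the same core and $t-t'\le6\mu$. If the algorithm sleeps in step $t'$, charge the service cost of step $t$, which is at most $G$, to that nap. A nap of $\tau$ slots is charged by at most $(\tau+6)\mu\le7\tau\mu$ steps. By Lemma~\ref{lem:nap}, the expected total charge is at most
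\[
7\mu G\cdot2e^2\lambda K\cdot4X=O(\gamma X).
\]

\emph{Dark slots.}
If the algorithm does not sleep in step $t'$, then $z_t=s_{t'}$. It pays at most $\alpha\, d(s_{t'},s_t)$ more for service than the heuristic. This distance is at most the sum of $\min\{D,\len_n\}$ over the slots that meet $(t',t]$, all of which are dark. Each dark slot is counted by at most $6\mu$ steps. The total is therefore at most
\begin{equation}\label{eq:dark}
6\alpha\mu\sum_{k=1}^\kappa\ \sum_{n\in\text{epoch }k}\ind{n\text{ is dark}}\min\{D,\len_n(a_k)\}.
\end{equation}
A slot can belong only to proposals of its own epoch and of the next one. So slot $n$ of epoch $k$ is dark only if a proposal of some epoch $k'\ge k-1$ contains $n$ or $n-1$. This event has probability at most $12\ell/L$, and it is independent of the pair $(a_k,\ind{k\le\kappa})$. In expectation, we may thus replace the indicator in \eqref{eq:dark} by $12\ell/L$.

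In the remaining double sum, slots outside cores contribute at most $2LDQ\le2X$ in expectation. Inside a core, use $\min\{D,\len_n\}\le d(y_{n-1},y_n)+\min\{D,\phi_{n,0}\}$. Refining all blocks of positive level in $U$ and averaging over the offsets gives
\[
\sum_{n\in\text{core}}d(y_{n-1},y_n)\le\sum_{n\in\text{stint}}\sum_{j=1}^{J+1}\phi_{n,j}.
\]
These pieces, and also $\min\{D,\phi_{n,0}\}$, are at most $2/\lambda$. For $x\le2/\lambda$, \eqref{eq:psi} gives $x\le3\psi(x)$. Hence the cores contribute at most $3\Psi$ in expectation, and \eqref{eq:dark} has expectation $O(\alpha\mu\ell/L)\,X=O(\gamma X)$.
\end{proof}

\begin{theorem}\label{thm:precise}
On every $(\alpha,G)$-mild input of diameter at most $D$,
\[
\E[\ALG]\le\OPT+\,O\big(A^{1/3}\OPT^{2/3}+\sqrt{B\OPT}+A+B+C\big).
\]
\end{theorem}
\begin{proof}
Since $R(A+B)\le2(A+B)$, we have $\omega_0\ge A+B$. So every run has $\gamma\le2$ and $C\le R(\omega)$. Using $N\mu G\le2D+\mu G$ and $G\le\alpha D$, we obtain
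\[
\frac{\ln\ell}\eta
=O(K\ln\ell)\Big(N+\ell+\frac{\alpha\mu\ell}\gamma\Big)\Big(\Lambda+\frac{K\mu G}\gamma\Big)
=O\Big(C+\frac B\gamma+\frac A{\gamma^2}\Big).
\]
As $\gamma^2\ge B/\omega$ and $\gamma^3\ge A/\omega$, this is $O(R(\omega))$. By Lemmas~\ref{lem:hedge} and~\ref{lem:run}, the expected cost of a run is at most $\E F+O(R(\omega))$.

The costs $F$ of all runs sum to at most $\OPT$. By Lemma~\ref{lem:hedge}, run $r\ge1$ starts with probability at most $\OPT/\omega_{r-1}$. The regret is therefore at most a constant times
\[
R(\omega_0)+\sum_{r\ge1}\min\{1,\OPT/\omega_{r-1}\}\,R(\omega_r).
\]
Since $2^{1/2}\le R(2\omega)/R(\omega)\le2^{2/3}$, the terms grow geometrically while $\omega_{r-1}\le\OPT$ and decay geometrically afterwards. The total is $O(R(\omega_0)+R(\OPT))$.
\end{proof}

Theorem~\ref{thm:UB} follows, because $K=O(\log(2+D/G))$, and because $\alpha\le2$ and $G\le2D$ imply $A+B+C=\tilde O(\ell m^2D^2/G)$.

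\section{Tight Lower Bound: Proof of Theorem~\ref{thm:LB}}

Like \citet{CE25}, we reduce from bandits with switching costs by letting the heuristics guess random leaves of stars. Their instance forces the algorithm to guess as well, using an infinite cost. Mild tasks can force a guess only over many steps, during which the algorithm could inspect many heuristics. We therefore offer only a small reward for guessing, and we make errors so rare that guessing remains worthwhile. The algorithm then gives up little by inspecting another heuristic, but it must do so many times to learn anything.

We use Theorem~2 of \citet{DDKP14} in the following form, obtained by Yao's principle. The term $-1$ appears because they count the first round as a switch.

\begin{proposition}[\citet{DDKP14}]\label{prop:dekel}
Let $n\ge\max\{\ell,6\}$. For every randomized player who pulls arms $j_1,\dots,j_n$ with bandit feedback, there are losses $u_1,\dots,u_n\in[0,1]^\ell$ such that
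\[
\E\Big[\sum_{k=1}^nu_k(j_k)+\sum_{k=2}^n\ind{j_k\ne j_{k-1}}\Big]-\min_i\sum_{k=1}^nu_k(i)\ge\frac{\ell^{1/3}n^{2/3}}{100\log_2n}-1.
\]
\end{proposition}

\paragraph{Description of the MTS instance.}
We use task values in $\{0,1\}$ and rescale at the end. Put
\[
b=\lceil2/\alpha\rceil,\qquad \theta=\mu/(2b),\qquad Z=\lceil2n/\theta\rceil,
\]
so that $\mu\le b\le4/\alpha$. The space consists of $\ell$ stars, where star $i$ has a root $r_i$ and two leaves. Any two roots are joined by an edge, all edges have length $b$, and $d$ is the shortest-path metric. The diameter is $3b$, and every task with values in $\{0,1\}$ is $\alpha$-Lipschitz. The initial state is $r_1$.

The input has $Z$ rounds. In each round, one leaf of each star is declared \emph{correct}, independently and uniformly. A round has three phases, and all states not listed cost $1$.
\begin{enumerate}
\item For $\mu$ steps, all leaves cost $0$.
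\item For $6b$ steps, the correct leaves cost $0$.
\item For $6b$ steps, the roots cost $0$.
\end{enumerate}

\paragraph{Description of the heuristics.}
Heuristic $H_i$ spends the first phase at a leaf of star $i$, called its \emph{guess}. It spends the second phase at the correct leaf of star $i$ and the third phase at $r_i$. Each round is independently \emph{informative} with probability $\theta$. In the $k$th informative round, each $H_i$ independently guesses wrongly with probability $u_k(i)/4$, where $u_k=0$ for $k>n$. In all other rounds, all guesses are correct.

A heuristic pays $2b$ per round, another $2b$ for each wrong guess, and at most $b$ to reach its star initially. This gives the following bounds.

\begin{observation}\label{obs:heur}
We always have $\OPT\le4bZ$, and $\E[\OPT]\le b+2bZ+\frac b2\min_i\sum_{k=1}^nu_k(i)$.
\end{observation}

Fix an algorithm. Let $i_\rho$ be the star containing its position just before round $\rho$, and let $i_{Z+1}$ be its final star. Reports from different heuristics are at least $\mu$ steps apart, so at most one heuristic reports during the first phase of round $\rho$. Let $o_\rho$ be its index, or put $o_\rho=i_\rho$ if there is none. The algorithm learns nothing new in this phase before the first report. Hence $o_\rho$ is determined by the earlier rounds and the algorithm's random bits. Let $\pi_\rho$ be the probability that $H_{o_\rho}$ guesses wrongly in round $\rho$, given these bits and all random choices of the earlier rounds.

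\begin{lemma}\label{lem:LBcost}
We have
\[
\E[\ALG]\ge\E\sum_{\rho=1}^Z\Big(2b+2b\pi_\rho+\frac b2\ind{i_{\rho+1}\ne i_\rho}+\frac\mu2\ind{o_\rho\ne i_\rho}\Big).
\]
\end{lemma}
\begin{proof}
If the algorithm visits no state of cost $0$ during a second or third phase, it pays $6b$ for service in that phase. This covers a round trip to such a state, so we insert the trip into its walk instead. A shortest path from any root to a state of star $i$ passes through $r_i$. We can therefore cut the walk into segments, where segment $\rho$ starts at $r_{i_\rho}$, visits the algorithm's positions in the first phase of round $\rho$, visits a correct leaf, and ends at $r_{i_{\rho+1}}$. Let $C_\rho$ be the length of this segment plus the service cost of that first phase. Then $\ALG\ge\sum_\rho C_\rho$.

Condition on the random bits, the earlier rounds and the guess of $H_{o_\rho}$. This fixes the algorithm's positions in the first phase. The guess is a uniform leaf of its star whether or not it is wrong, so it is still wrong with probability $\pi_\rho$. Note that $2b\pi_\rho\le b\theta/2\le\mu/2$.

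If the algorithm visits no leaf in the first phase, then $C_\rho\ge\mu+2b+b\,\ind{i_{\rho+1}\ne i_\rho}$, which is at least the claimed summand. Otherwise, let $v$ be the first leaf it occupies in that phase, and let $j$ be the star of $v$. The segment traverses the edge of each leaf it visits at least twice, so
\begin{equation}\label{eq:segment}
C_\rho\ge2b+2b\,\ind{v\text{ is not correct}}+b\,\ind{i_\rho\ne j}+b\,\ind{j\ne i_{\rho+1}}.
\end{equation}

Suppose that $v$ is the guess of $H_{o_\rho}$. Then $j=o_\rho$, and the second term has expectation $2b\pi_\rho$. The last two terms sum to at least $\frac b2\ind{i_{\rho+1}\ne i_\rho}+\frac b2\ind{o_\rho\ne i_\rho}$. This suffices because $b\ge\mu$.

Any other leaf $v$ is incorrect with probability at least $1/2$. The second term then has expectation at least $b\ge2b\pi_\rho+\mu/2$, and the last two terms sum to at least $b\,\ind{i_{\rho+1}\ne i_\rho}$.
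\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
We build a bandit player who simulates the algorithm. The player draws the correct leaves and the informative rounds. In the $k$th informative round $\rho$, for $k\le n$, it pulls arm $o_\rho$ and uses the observed loss to generate the guess of $H_{o_\rho}$. No other guess is ever reported, so the player can answer every query. If fewer than $n$ rounds are informative, the player finishes its game without further switches.

By a Chernoff bound, this last event has probability at most $e^{-n/4}$. Since $ne^{-n/4}\le2$, the player's expected loss is at most $4\,\E\sum_\rho\pi_\rho+2$.

If the player switches between two consecutive informative rounds, then $i_\rho$ changes between them, or $o_\rho\ne i_\rho$ in one of them. Whether round $\rho$ is informative is independent of $(i_\rho,o_\rho)$. So the expected number of switches is at most
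\[
\E\sum_\rho\big(\ind{i_{\rho+1}\ne i_\rho}+2\theta\,\ind{o_\rho\ne i_\rho}\big).
\]
As $2\theta=\mu/b$, Lemma~\ref{lem:LBcost} shows that
\[
\E[\ALG]\ge2bZ+\frac b2\big(\E[\text{player's loss}+\text{number of switches}]-2\big).
\]
Choose the losses by Proposition~\ref{prop:dekel}. With Observation~\ref{obs:heur}, we get
\[
\E[\ALG-\OPT]\ge\frac b2\Big(\frac{\ell^{1/3}n^{2/3}}{100\log_2n}-5\Big).
\]
Some fixed realization of the input and the heuristics has at least this regret. It satisfies $\OPT\le4bZ\le20nb^2/\mu$.

Finally, multiply all distances and tasks by $G/12$. The input becomes $(\alpha,G)$-mild with diameter at most $G/\alpha$. Taking $n=\lfloor3\mu V/(5Gb^2)\rfloor$ ensures $\OPT\le V$. For large $c$, we have $n=\Theta(\mu\alpha^2V/G)=\Omega(c\ell)$ and $n\le V/G$. The regret is thus
\[
\Omega\Big(\frac G\alpha\cdot\frac{\ell^{1/3}(\mu\alpha^2V/G)^{2/3}}{\log(V/G)}\Big)=\Omega\Big(\frac{(\ell m^2\alpha G)^{1/3}V^{2/3}}{\log(V/G)}\Big).\qedhere
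\]
\end{proof}

\subsection{Tight Dependence on the Movement Cost}

The square-root term comes from the standard coin-tossing lower bound for experts.

\begin{proposition}\label{prop:full}
For $V\ge cD$, every algorithm has regret $\Omega(\sqrt{DV})$ on some $(\alpha,G)$-mild input of diameter $D$ with $\OPT\le V$, even with full feedback.
\end{proposition}
\begin{proof}
Take two states at distance $D$ and let each heuristic stay in one of them, with both states occupied. Put $h=\lceil D/G\rceil$. In each of $n=\lfloor V/D\rfloor$ rounds, a uniformly random state costs $D/h$ for $h$ steps, and the other state costs $0$. The input is mild because $D/h\le G\le\alpha D$, and $\OPT\le nD\le V$.

With probability $1/2$, the algorithm begins a round in the costly state, and it then pays at least $D$ in that round. Hence $\E[\ALG]\ge nD/2$, whereas $\E[\OPT]\le D+nD/2-\Omega(D\sqrt n)$.
\end{proof}

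\begin{proof}[Proof of Corollary~\ref{cor:beta}]
After the metric is multiplied by $\beta$, these are the inputs with $\alpha=1/\beta$, $G=1$ and $D=\beta$. The lower bound follows from Theorem~\ref{thm:LB} and Proposition~\ref{prop:full}.

In Theorem~\ref{thm:precise}, up to logarithms, $A=\ell\mu^2/\beta$, $B=\beta+\ell\mu$ and $A+B+C=O(\beta^2+\ell\beta)$. Since $V\ge\ell\beta^3$, both $\sqrt{\ell\mu V}$ and $\ell\beta$ are at most $(\ell\mu^2/\beta)^{1/3}V^{2/3}$, and $\beta^2\le\sqrt{\beta V}$.
\end{proof}

\begin{proposition}\label{prop:proper}
In the setting of Corollary~\ref{cor:beta} with $m=2$, an algorithm that always moves to the state of the queried heuristic has worst-case regret $\tilde\Omega((\ell\beta)^{1/3}V^{2/3})$.
\end{proposition}
\begin{proof}
Use the star construction with $\theta=1$ and $Z=n$. In the first phase, such an algorithm occupies the guess of $H_{o_\rho}$, so \eqref{eq:segment} holds with $j=o_\rho$. Summed over the rounds, its last two terms are at least $b$ times the player's number of switches. Proposition~\ref{prop:dekel} then gives regret $\tilde\Omega(b\,\ell^{1/3}n^{2/3})$ with $\OPT\le4bn$. Here $b=\Theta(\beta)$, so after rescaling as before we can take $n=\Theta(V/\beta)$.
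\end{proof}

\begin{thebibliography}{99}

\bibitem[Antoniadis et~al.(2023)]{ACEPS23}
A.~Antoniadis, C.~Coester, M.~Eli\'a\v{s}, A.~Polak, and B.~Simon.
Mixing predictions for online metric algorithms. \emph{ICML}, 2023. arXiv:2304.01781.

\bibitem[Arora et~al.(2012)]{ADT12}
R.~Arora, O.~Dekel, and A.~Tewari.
Online bandit learning against an adaptive adversary: from regret to policy regret. \emph{ICML}, 2012.

\bibitem[Blum and Burch(2000)]{BB00}
A.~Blum and C.~Burch.
On-line learning and the metrical task system problem. \emph{Machine Learning}, 39(1), 2000.

\bibitem[Borodin et~al.(1992)]{BLS92}
A.~Borodin, N.~Linial, and M.~Saks.
An optimal on-line algorithm for metrical task system. \emph{J.~ACM}, 39(4), 1992.

\bibitem[Cheng et~al.(2023)]{CZJ23}
D.~Cheng, X.~Zhou, and B.~Ji.
Understanding the role of feedback in online learning with switching costs. \emph{ICML}, 2023. arXiv:2306.09588.

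\bibitem[Co\c{s}a and Eli\'a\v{s}(2025)]{CE25}
M.~G. Co\c{s}a and M.~Eli\'a\v{s}.
Learning-augmented algorithms for MTS with bandit access to multiple predictors. arXiv:2506.05479, 2025.

\bibitem[Dekel et~al.(2014)]{DDKP14}
O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres.
Bandits with switching costs: $T^{2/3}$ regret. \emph{STOC}, 2014. arXiv:1310.2997.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J.~Comput. Syst. Sci.}, 55(1), 1997.

\bibitem[Gan(2026)]{Gan26}
C.~Gan.
Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

\bibitem[Geulen et~al.(2010)]{GVW10}
S.~Geulen, B.~V\"ocking, and M.~Winkler.
Regret minimization for online buffering problems using the weighted majority algorithm. \emph{COLT}, 2010.

\bibitem[Giles(2008)]{Giles08}
M.~B. Giles.
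Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.

\bibitem[Jones(1990)]{Jones90}
P.~W. Jones.
Rectifiable sets and the traveling salesman problem. \emph{Invent. Math.}, 102, 1990.

\bibitem[Lin et~al.(2013)]{LWAT13}
M.~Lin, A.~Wierman, L.~Andrew, and E.~Thereska.
Dynamic right-sizing for power-proportional data centers. \emph{IEEE/ACM Trans. Netw.}, 21(5), 2013.

\bibitem[Schul(2007)]{Schul07}
R.~Schul.
Ahlfors-regular curves in metric spaces. \emph{Ann. Acad. Sci. Fenn. Math.}, 32, 2007.

\bibitem[Seldin et~al.(2014)]{SBCA14}
Y.~Seldin, P.~Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori.
Prediction with limited advice and multiarmed bandits with paid observations. \emph{ICML}, 2014.

\end{thebibliography}
\end{document}
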